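# Stable Sparse Approximation of Edges Using Kronecker Dictionaries: Exact Rates and the Exceptional Third Dimension

Claude

*Autonomous unpublished manuscript*

Kronecker dictionaries make sparse coding of multidimensional signals affordable, but their atoms cannot be aligned with an edge. We determine what this costs and how much is regained by enlarging the mode dictionaries. The signals are functions of $N\ge2$ variables that are smooth apart from a jump across a $C^\beta$ hypersurface, $\beta>1$. A rate $r$ is called stable if $K$ atoms give squared error $O(K^{-r})$ with coefficients that decay correspondingly, as $O(k^{-(1+r)/2})$. For dictionaries with at most $K^m$ atoms per mode, we prove that the supremum of the stable rates is $\min\{m,\ \beta/(N-2+\beta),\ 2/N\}$ when $N\ne3$, and $\min\{m,\ \beta/(1+\beta),\ (2+m)/4,\ 3/4\}$ when $N=3$. Thus overcompleteness improves the stable rate only for volumes, and only if $\beta>2$. For volumes with $C^3$ edges, Kronecker frames are limited to $2/3$. A chirplet dictionary with $K$ atoms per mode has every stable rate below $3/4$, and no Kronecker dictionary exceeds this, even one adapted to the signal. Kronecker-OMP attains every rate below the optimum. Multiway block sparsity is limited to the rate $1/N$ of uniform sampling.

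## 1 Introduction

Sparse models are useful when a few atoms describe a signal accurately. For images and volumes, the main obstacle is the presence of edges, and piecewise smooth functions are the standard benchmark (Donoho, 2001). With $K$ terms in $N$ variables, wavelets give squared error of order $K^{-1/(N-1)}$. For $C^2$ edges, curvelets and shearlets improve this to $K^{-2/(N-1)}$, up to logarithms, in dimensions two and three (Candès & Donoho, 2004; Guo & Labate, 2012; Kutyniok, Lemvig, & Lim, 2012). Surflets also exploit higher smoothness (Chandrasekaran, Wakin, Baron, & Baraniuk, 2009).

For large multiway arrays, storage and computation favor dictionaries that are Kronecker products of mode dictionaries. These are used in compressed sensing (Duarte & Baraniuk, 2012) and are learned from data (Hawe, Seibert, & Kleinsteuber, 2013). Caiafa and Cichocki (2013) developed two greedy algorithms for overcomplete mode dictionaries: Kronecker-OMP for sparse core tensors and N-BOMP for block-sparse ones. Their guarantees assume that the signal has such a representation.

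We ask how sparse that representation can be, and how many atoms per mode it requires. We find the exact exponent for every dimension, edge smoothness, and dictionary size, under a stability condition on the coefficients. The condition holds automatically for best $K$-term approximation in a fixed orthonormal basis. It excludes approximations that depend on cancellation among large terms.

Several ingredients have precedents. The exponent $2/N$ is the one suggested by the usual count of wave packets (Córdoba & Fefferman, 1978; Demanet & Ying, 2007), and we claim no novelty for that count. The three-dimensional construction uses chirplets (Mann & Haykin, 1995) and the classical fact that a planar three-web is additive up to a third-order error (see Christ, 2020). In section 5.3, we double and regroup variables as Pham (2026) does for expansion problems, building on Greenleaf, Iosevich, and Taylor (2022). The link between web curvature and fold singularities used there is also Pham's. Our main contributions are the rate $3/4$, the exact trade-off with dictionary size, and matching limits for all $N$ and $\beta$.

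Section 2 fixes the setting, and section 3 states the results. Section 4 constructs the dictionaries, and section 5 proves the limits. Section 6 completes the proofs, and section 7 concludes.

## 2 Notation and Preliminaries

Signals are real functions on $\Omega=[-1,1]^N$. We write $\|\cdot\|$ for the $L^2$ norm and $\langle F,\Psi\rangle=\int F\Psi$, without conjugation. The notation $a\lesssim b$ means $a\le Cb$, with $C$ independent of the scale, of $K$, and of the signal within its class. We write $a\asymp b$ if also $b\lesssim a$. A function is *additive* if it is a sum of functions of one coordinate each.

**2.1 Signals with Edges.** For $\beta>1$, the space $C^\beta$ consists of the functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$.

**Definition 1** *(edge class). Fix numbers $R_k\ge1$, $k\ge 0$, and a sufficiently large $R$. The class $\mathcal E_N^\beta$ consists of the functions*

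$$F=F_0+F_1\mathbf 1_{\{\varphi>0\}}\quad\text{on }\Omega,$$

*where $\|F_i\|_{C^k(\mathbb R^N)}\le R_k$ for all $k$, and where $\|\varphi\|_{C^\beta}\le R$ and $|\varphi|+|\nabla\varphi|\ge1/R$ on $[-2,2]^N$.*

We can cover $\Omega$ by $O(1)$ cubes, on each of which either $|\varphi|$ or the modulus of one partial derivative is bounded below. Hence

$$\big|\{x\in\Omega:|\varphi(x)|\le h\}\big|\lesssim h. \tag{2.1}$$

In particular, $O(\ell^{1-N})$ dyadic cubes of side $\ell$ meet a layer $\{|\varphi|\le C\ell\}$.

**2.2 Kronecker Dictionaries.** A mode dictionary is an indexed family of real functions on $[-1,1]$ of norm at most 1. A Kronecker dictionary consists of all products $d(x)=d^{(1)}(x_1)\cdots d^{(N)}(x_N)$, with $d^{(n)}$ taken from the mode-$n$ dictionary.

A mode dictionary has *Bessel bound* $A$ if $\sum_a|\langle u,a\rangle|^2\le A\|u\|^2$ for all $u$, where the sum runs over its atoms. Orthonormal bases, Riesz bases, and frames have finite Bessel bounds.

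**Definition 2** *(stable rate). A sequence $(\mathcal D_K)$ of Kronecker dictionaries has stable rate $r>0$ on a set $\mathcal F$ of signals if there is a constant $C$ with the following property. For every $K$ and every $F\in\mathcal F$, there are at most $K$ atoms $d_k\in\mathcal D_K$, with distinct indices, and real coefficients $c_k$ such that*

$$\Big\|F-\sum_kc_kd_k\Big\|^2\le CK^{-r},\qquad |c_k|\le Ck^{-(1+r)/2}. \tag{2.2}$$

A stable rate implies all smaller ones. In a fixed orthonormal basis, the first inequality for all $K$ implies the second for the sorted coefficients, since $kc_{2k}^2\le\sum_{j>k}c_j^2$. The sparsity theorems for curvelets and shearlets also take this form, up to logarithms.

**2.3 Known Estimates.** We use the following results.

**(F1)** (Hörmander, 1973). Let $S$ be smooth and real, and let $a\in C_c^\infty(\mathbb R^N\times\mathbb R^N)$. If $\Delta=\det\partial_X\partial_YS$ does not vanish on the support of $a$, then the operator with kernel $a(X,Y)e^{i\lambda S(X,Y)}$ has $L^2$ norm $O(|\lambda|^{-N/2})$.

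**(F2)** (Pan & Sogge, 1990; see also Melrose & Taylor, 1985). The norm in F1 is $O(|\lambda|^{-N/2+1/6})$ if every zero of $\Delta$ in the support is a two-sided fold. This means that $\partial_X\partial_YS$ has rank $N-1$ there, and that its nonzero left and right null vectors $v,v'$ satisfy $v\cdot\nabla_X\Delta\ne0$ and $v'\cdot\nabla_Y\Delta\ne0$.

**(F3)** (Strichartz, 1977). For $a\in L^2(\mathbb R)$,

$$\iint\Big|\int a(x)e^{i(\xi x+\zeta x^2)}dx\Big|^6d\xi\,d\zeta\lesssim\|a\|^6.$$

**(F4)** (A case of Boedihardjo, 2024, corollary 1.6). Consider an $N$-way array of side $P\ge2$ with independent random signs at prescribed positions and zeros elsewhere. Suppose that each fiber contains at most one such position. Then the expected norm of the associated multilinear form on Euclidean unit vectors is $O(\log^2P)$.

**(F5)** (Barron, Cohen, Dahmen, & DeVore, 2008, theorem 2.3). For a dictionary of unit vectors and any finite combination $G=\sum c_kd_k$, the squared residual after $K$ iterations of OMP on $F$ is at most $\|F-G\|^2+4\|c\|_1^2/K$.

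## 3 Sparse Approximation of $N$-Way Signals with Edges

Let $r^*(N,\beta,m)$ be the supremum of the stable rates on $\mathcal E_N^\beta$ when $\mathcal D_K$ has at most $K^m$ atoms per mode. The value $m=\infty$ means that there is no restriction. The dictionary may then contain every separable function, so this case covers dictionaries adapted to the signal.

**Theorem 1** *(exact rates). For $N\ge2$, $\beta>1$, and $0<m\le\infty$,*

$$r^*(N,\beta,m)=\begin{cases}\min\Big\{m,\ \dfrac{\beta}{N-2+\beta},\ \dfrac2N\Big\},&N\ne3,\\[3mm]\min\Big\{m,\ \dfrac{\beta}{1+\beta},\ \dfrac{2+m}{4},\ \dfrac34\Big\},&N=3.\end{cases} \tag{3.1}$$

*For finite $m$ and every $r<r^*(N,\beta,m)$, $K$ iterations of Kronecker-OMP on the normalized dictionary of section 4 leave squared error $O(K^{-r})$, uniformly on $\mathcal E_N^\beta$.*

To read this in terms of arrays, note that a grid with $I$ samples per mode resolves an edge to squared error $1/I$. Suppose that $\beta\ge3$ and that each mode has $M$ atoms, and ignore factors $I^{o(1)}$. For $N\ne3$, stable approximation to this accuracy takes $I^{N/2}$ terms for every $M\ge I$. For $N=3$, it takes

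$$K=I^{3/2}\sqrt{I/M}\qquad\text{for } I\le M\le I^{4/3},$$

and larger dictionaries give no further gain.

**Theorem 2** *(bases and frames). Suppose that the mode dictionaries have arbitrary size but a Bessel bound independent of $K$. For every $N\ge2$, including $N=3$, the supremum of the stable rates on $\mathcal E_N^\beta$ is then $\min\{\beta/(N-2+\beta),\,2/N\}$. One fixed Kronecker tight frame has all smaller rates.*

The limit $3/4$ also applies to individual volumes. For a surface $x_3=f(x_1,x_2)$ whose partial derivatives $f_1,f_2$ are nonzero, put

$$\kappa=\partial_1\partial_2\log|f_1/f_2|.$$

Up to a nonzero factor, this is the Blaschke curvature of the three families of curves cut out by the coordinate planes.

**Theorem 3** *(individual volumes). Let $F\in\mathcal E_3^3$ have $\varphi\in C^\infty$, and allow the dictionaries to depend on $F$.*

*(a) Suppose that the edge is a graph near some interior point at which $F_1\neq0$, $f_1f_2\ne0$, and $\kappa\ne0$. Then the supremum of the stable rates on $\{F\}$ is $3/4$.*

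*(b) If $\varphi$ is additive, every $r<1$ is a stable rate on $\{F\}$.*

For example, the ellipsoid $x_1^2+x_1x_2+x_2^2+x_3^2<1/4$ has $\kappa=2(x_1+2x_2)^{-2}-2(2x_1+x_2)^{-2}$, so its indicator falls under part a. After a rotation by 45 degrees about the third axis, it falls under part b.

An $(S_1,\dots,S_N)$-block-sparse signal is a combination of the $K=S_1\cdots S_N$ products of $S_n$ selected atoms in each mode (Caiafa & Cichocki, 2013). The next bound needs no stability condition.

**Proposition 1** *(multiway block sparsity). Let $F$ be the indicator of $\{x_1+\dots+x_N>0\}$. If $G$ is $(S_1,\dots,S_N)$-block sparse in any Kronecker dictionary, then*

$$\|F-G\|^2\gtrsim1/\min_nS_n\ge K^{-1/N}.$$

**Proof.** Choose two modes $n\ne n'$, and fix the other coordinates so that their sum has modulus at most $1/2$. On a square of side $1/2$, the resulting slice of $F$ is, after a translation and a reflection, the Volterra kernel $\mathbf 1_{\{x>y\}}$. Its singular values are $1/((2k-1)\pi)$, $k\ge1$. The slice of $G$ has rank at most $S_n$. By the Eckart–Young theorem, their squared distance is $\gtrsim1/S_n$. Now integrate over the fixed coordinates. ∎

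By equation 2.1, averaging over a uniform grid of $K$ cells already gives squared error $O(K^{-1/N})$. Block sparsity therefore does not improve the worst-case exponent. Table 1 compares the models.

Table 1: Exponent $r$ in the Squared Error $K^{-r}$ for Volumes with $C^3$ Edges.

| Representation | $r$ | Source |
|---|---|---|
| Multiway block sparse | $1/3$ | Proposition 1 |
| Wavelets | $1/2$ | Known |
| Best Kronecker frame (stable) | $2/3$ | Theorem 2 |
| $K^m$ atoms per mode, $2/3\le m\le1$ (stable) | $(2+m)/4$ | Theorem 1 |
| Signal-adapted Kronecker dictionary (stable) | $3/4$ | Theorem 1 |
| Shearlets (not Kronecker) | $1$ | Known |

## 4 Chirplet Kronecker Dictionaries

For a dyadic interval $J\subset[-1,1]$, let $y\in[0,1]$ be its normalized coordinate. The mode atoms are the real and imaginary parts of the chirplets

$$|J|^{-1/2}\,\mathbf 1_J\,e^{i(\xi y+\zeta y^2)},\qquad\xi,\zeta\in\mathbb Z. \tag{4.1}$$

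Fix $1<b\le\min\{\beta,2\}$ if $N\ne3$, and $1<b\le\min\{\beta,3\}$ if $N=3$. Put

$$\gamma=1+\frac{N-2}{b},\qquad\gamma'=\max\Big\{1,\ 2-\frac2b\Big\}.$$

**Proposition 2** *(achievable rates). If $r\gamma<1$ and $r\gamma'<m$, then suitable subfamilies of these atoms, with at most $K^m$ atoms per mode, have stable rate $r$ on $\mathcal E_N^\beta$.*

The proof occupies the rest of this section. At level $j$, write $\ell=2^{-j}$ and $h=h_j=\ell^b$. For a dyadic cube $Q$ of side $\ell$, let $T_Q$ be the Taylor polynomial of $\varphi$ of degree $\lceil b\rceil-1$ at its center. Define $\varphi_j=T_Q$ on each $Q$, so that $|\varphi_j-\varphi|\lesssim h$.

Let $H$ be a smooth function equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. Put

$$F^{(j)}=F_0+F_1H(\varphi_j/h_j).$$

Both $F-F^{(j)}$ and $F^{(j)}-F^{(j-1)}$ are bounded and vanish outside a layer $\{|\varphi|\le C_0h\}$. By equation 2.1,

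$$\|F-F^{(j)}\|^2\lesssim h_j. \tag{4.2}$$

**4.1 Making the Edge Additive.** The exponential of an additive function is separable. We therefore cover the layer by boxes on which the edge has a nearly additive equation. A dyadic box is a product of dyadic intervals, and $y\in[0,1]^N$ denotes its normalized coordinates.

**Lemma 1** *(additive boxes). There is $j_0$ such that for $j\ge j_0$, the layer is covered by nonoverlapping dyadic boxes $B$, each inside a dyadic cube $Q$ of side $\ell$. For each $B$, there are a number $\rho_B$ between $h$ and the shortest side of $B$, an affine function $u$, and a polynomial $\Phi=\alpha_0+\sum_n(\alpha_ny_n+\alpha_n'y_n^2)$, such that:*

*(a) $|u-1|\lesssim\ell$ and $|\Phi-uT_Q|\lesssim h$ on $B$.*

*(b) $|\Phi|\lesssim\rho_B$ on $B$, $\max_{n\ge1}|\alpha_n|\asymp\rho_B$, and $|\alpha'_n|\lesssim\ell^2$. If $b\le2$, then $\alpha_n'=0$.*

*(c) $\sum_B\rho_B\lesssim\ell^{2-N}$ and $\sum_B|B|/\rho_B\lesssim1$.*

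**Proof.** There are $O(\ell^{1-N})$ cubes $Q$ meeting the layer. For large $j$, the polynomial $T=T_Q$ satisfies $|\nabla T|\asymp1$ on each of them. If $b\le2$, take $B=Q$, $\rho_B=\ell$, $u=1$, and $\Phi=T$.

Now let $N=3$ and $2<b\le3$. Order the coordinates so that $|\partial_1T|\le|\partial_2T|\le|\partial_3T|$ at the center of $Q$. Then $|\partial_3T|\asymp1$ on $Q$.

Put $\theta=h/\ell^2\in[\ell,1]$. Let $s\le t$ be the smallest powers of two that are at least $\min\{1,\theta+|\partial_1T|\}$ and $\min\{1,\theta+|\partial_2T|\}$, with the derivatives taken at the center. Since $T$ has a bounded Hessian, $|\partial_1T|\lesssim s$ and $|\partial_2T|\lesssim t$ throughout $Q$.

Divide $Q$ into boxes with sides

$$\ell t,\qquad\ell s,\qquad\rho=\ell st,$$

and keep those that meet the layer. We have $\rho\ge\ell\theta^2=\ell^{2b-3}\ge h$. The polynomial $T$ varies by $O(\rho)$ on each box, so $|T|\lesssim\rho$ on each retained box.

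Because $|\partial_3T|\asymp1$, each of the $1/(st)$ columns parallel to the third axis contains $O(1)$ retained boxes. With $\rho_B=\rho$, the cube $Q$ contributes $O(\ell)$ and $O(\ell^2)$ to the two sums in part c. This proves part c.

On a retained box, move the origin to the corner $y=0$ and write

$$T=T_0+g\cdot x+q(x),\qquad q(x)=\sum_{n\le k}q_{nk}x_nx_k,\qquad |T_0|\lesssim\rho.$$

Let $C_1$ be a large constant. If $s\le C_1\theta$, each mixed term of $q$ is $O(\ell^2s)=O(h)$. Delete these terms to obtain $\Phi$, and take $u=1$.

If $s>C_1\theta$, then $|g_1|\asymp s$, $|g_2|\asymp t$, and $|g_3|\asymp1$. Solve the three equations

$$z_n+z_k=-\frac{q_{nk}}{g_ng_k},\qquad1\le n<k\le3. \tag{4.3}$$

The system is nonsingular, and $|z_n|\lesssim1/(st)$. Put

$$u=1+\sum_nz_ng_nx_n,\qquad\Phi=u\,(T_0+g\cdot x)+q(x).$$

By equation 4.3, $\Phi$ has no mixed terms. Since $|g_nx_n|\lesssim\rho$, we have $|u-1|\lesssim\rho/(st)=\ell$. Hence $uT-\Phi=(u-1)q=O(\ell^3)=O(h)$.

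The quadratic terms $(z_ng_n^2+q_{nn})x_n^2$ are $O(\ell\rho+\ell^2)=O(\ell^2)$. The coefficient of $x_n$ is $g_n(1+z_nT_0)=g_n(1+O(\ell))$. Parts a and b follow in both cases. ∎

Equation 4.3 explains why volumes are special. In general there are $N$ unknowns and $N(N-1)/2$ mixed terms, which is too many when $N\ge4$. When $N=2$, the exponent $\gamma$ does not depend on $b$, so removing the mixed term gains nothing.

**4.2 Expansion on a Box.** Fix $B$ at a level $j>j_0$, and let $Q'$ be the parent of $Q$. The polynomials $e=(uT_Q-\Phi)/h$ and $e'=(uT_{Q'}-\Phi)/h$ have degree at most 3 and are bounded on $B$. Their coefficients in $y$ are therefore bounded. On $B$, we have $F^{(j)}-F^{(j-1)}=V(y,\Phi/h)$, where

$$V(y,\tau)=\eta(y)F_1(x(y))\left[H\Big(\frac{\tau+e(y)}{u(y)}\Big)-H\Big(\frac{\tau+e'(y)}{2^bu(y)}\Big)\right].$$

Here $\eta$ is a fixed smooth cutoff that equals 1 on $[0,1]^N$ and is supported in $(-1,2)^N$. The function $V$ has uniformly bounded support and uniformly bounded derivatives of every order.

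Take $L_B=C\rho_B/h$, with $C$ so large that $(-\pi L_B,\pi L_B)$ contains the $\tau$-support of $V$ and the values of $\Phi/h$ on $B$. Expansion in $\tau$ gives, for every integer $A$,

$$V(y,\tau)=\sum_{k\in\mathbb Z}V_k(y)e^{ik\tau/L_B},\qquad\|V_k\|_{C^A}\lesssim L_B^{-1}(1+|k|/L_B)^{-A}.$$

Substitute $\tau=\Phi/h$, and round the coefficients of the additive phase $k\Phi/(L_Bh)$ to integers. The leftover exponential has uniformly bounded derivatives on the support of $\eta$. Absorb it into $V_k$, and expand the product in the exponentials $e^{i\nu\cdot y}$, $\nu\in\mathbb Z^N$.

We obtain an expansion in products of chirplets, with coefficients

$$|c_{B,k,\nu}|\lesssim|B|^{1/2}L_B^{-1}(1+|k|/L_B)^{-A}(1+|\nu|)^{-A}. \tag{4.4}$$

The chirplet parameters satisfy

$$|\xi_n|\lesssim|k|+|\nu|,\qquad|\zeta_n|\lesssim\frac{|k|}{L_B}\frac{\ell^2}{h}, \tag{4.5}$$

and $\zeta_n=0$ if $b\le2$.

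For fixed $j$ and $\nu$, each product of chirplets occurs $O(1)$ times. Indeed, its support determines $B$. By lemma 1b, one of its linear frequencies is obtained by rounding $ck$ with $|c|\asymp1$ and then adding a component of $\nu$.

**4.3 Counting Terms and Atoms.** Lemma 1c gives $\sum_BL_B\lesssim h^{-\gamma}$ and $\sum_B|B|/L_B\lesssim h$. Put $p=2/(1+r)\in(1,2)$. By equation 4.4 and Hölder's inequality, the coefficients with fixed $j$ and $\nu$ have $\ell_p$ norm at most a constant times

$$(1+|\nu|)^{-A}\Big(\sum_BL_B^{1-p/2}(|B|/L_B)^{p/2}\Big)^{1/p}\lesssim(1+|\nu|)^{-A}h_j^{(1-r\gamma)/2}. \tag{4.6}$$

This is summable in $j$ and $\nu$. The initial function $F^{(j_0)}$ is smooth on each of $O(1)$ cubes, so it has a rapidly convergent expansion of the same kind. By the triangle inequality, every partial expansion has bounded $\ell_p$ norm after equal atoms are merged.

Choose $j_1$ with $h_*=h_{j_1}\asymp K^{-r}$, and put $W=K^\delta$ for a small $\delta>0$. Keep the terms with $j\le j_1$, $|\nu|\le W$, and $|k|\le WL_B$. The terms dropped from these levels sum pointwise to $O(j_1W^{N-A})$. For large $A$, equation 4.2 gives squared error $O(K^{-r})$. The number of retained terms is $O(W^{N+1}K^{r\gamma})$.

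By equation 4.5, all chirplets used belong to the following family, which does not depend on $F$:

$$|J|\ge h_*,\qquad|\xi|\le CW|J|/h_*,\qquad|\zeta|\le CWh_*^{1-\gamma'}.$$

Its size is $O(W^2K^{r\gamma'}\log K)$.

Finally, take the real part of the expansion and write each term as $2^N$ products of real atoms. This changes the counts and the $\ell_p$ norm by constant factors. For small $\delta$ and large $K$, there are at most $K$ terms and $K^m$ atoms per mode. The sorted coefficients satisfy $|c_k|\le\|c\|_pk^{-(1+r)/2}$. Bounded values of $K$ are absorbed in the constant. This proves proposition 2. ∎

## 5 Limits for Arbitrary Kronecker Dictionaries

**5.1 Test Functions.** Each limit comes from a function that correlates with an edge but only weakly with the atoms.

**Lemma 2** *(testing a stable rate). Let $(\mathcal D_K)$ have stable rate $r<1-2/q$ on $\mathcal F$, where $2<q\le\infty$. Suppose that $\lambda$ is large, and that $F\in\mathcal F$ and $\Psi$ satisfy*

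$$|\langle F,\Psi\rangle|\gtrsim\lambda^{-1},\qquad\|\Psi\|\lesssim\lambda^{-1/2}. \tag{5.1}$$

*There is $K\asymp\lambda^{1/r}$, depending only on $\lambda$ and the constants, such that*

$$\big\|(\langle d,\Psi\rangle)_{d\in\mathcal D_K}\big\|_{\ell_q}\gtrsim\lambda^{-1/2}K^{1/q-1/2}.$$

**Proof.** Take $K=\lceil(C_2\lambda)^{1/r}\rceil$ with $C_2$ large. The approximation error in equation 2.2 then accounts for at most half of $|\langle F,\Psi\rangle|$. Thus $\sum_k|c_k||\langle d_k,\Psi\rangle|\gtrsim1/\lambda$. For the conjugate exponent $q'$, the assumption on $r$ gives $\|c\|_{q'}\lesssim K^{1/2-1/q-r/2}$. Apply Hölder's inequality. ∎

The case $q=\infty$ has the following consequence. Let $\Gamma>1$, and suppose that for all large $\lambda$ there is a pair satisfying equation 5.1 and

$$|\langle d,\Psi\rangle|\le\lambda^{-(1+\Gamma)/2+o(1)} \tag{5.2}$$

for every separable $d$ of norm at most 1. Then every stable rate is at most $1/\Gamma$. Otherwise, we could lower the rate into $(1/\Gamma,1)$ and contradict lemma 2.

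**5.2 Edges of Finite Smoothness.**

**Proposition 3** *(the smoothness limit). For $N\ge3$, every stable rate on $\mathcal E_N^\beta$ is at most $\beta/(N-2+\beta)$.*

**Proof.** Put $h=1/\lambda=\ell^\beta$ and $P=\lfloor1/(2N\ell)\rfloor$. For $p\in\{0,\dots,P-1\}^{N-1}$, write $|p|=\sum p_n$. Each fiber contains at most one position $(p,|p|)$. By F4, there are signs $\varepsilon_p$ such that

$$\Big|\sum_p\varepsilon_pv_1(p_1)\cdots v_{N-1}(p_{N-1})v_N(|p|)\Big|\lesssim\log^2\lambda\,\prod_n\|v_n\|_2. \tag{5.3}$$

Splitting into real and imaginary parts extends this to complex vectors.

Write $x'=(x_1,\dots,x_{N-1})$ and $f_0(x')=\sum_{n<N}x_n$. Fix a nonzero smooth function $0\le\vartheta\le1$, supported in $(0,1)^{N-1}$ and of small $C^\beta$ norm. Set

$$f=f_0+h\sum_p\varepsilon_p\vartheta(x'/\ell-p).$$

The indicators of $\{x_N<f\}$ and $\{x_N<f_0\}$ belong to $\mathcal E_N^\beta$.

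Let $\psi_0$ be smooth, equal to 1 on $[-1,1]$, and supported in $[-2,2]$. Define

$$\Psi=\sum_p\varepsilon_p\mathbf 1_{\ell p+[0,\ell)^{N-1}}(x')\,\psi_0\big((x_N-f_0(x'))/h\big).$$

Then $\|\Psi\|^2\lesssim h$. The pairings of $\Psi$ with the two indicators differ by $\int|f-f_0|\asymp h$. So one of the indicators satisfies equation 5.1.

On the support of the term indexed by $p$, the coordinate $x_N$ lies in $J_{|p|}$, where $J_k=[\ell(k-2),\ell(k+N+1)]$. For a separable $d$, put

$$v_n(k,\omega)=\int_{\ell k}^{\ell(k+1)}d^{(n)}e^{-i\omega x}dx\quad(n<N),\qquad v_N(k,\omega)=\int_{J_k}d^{(N)}e^{i\omega x}dx.$$

The intervals have bounded overlap. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|v_n(\cdot,\omega)\|_2\lesssim\ell^{1/2},\qquad\int\|v_n(\cdot,\omega)\|_2^2\,d\omega\lesssim1.$$

Apply Fourier inversion to $\psi_0$, and then equation 5.3. Using the integral bound in two modes and the pointwise bound in the others, we obtain

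$$|\langle d,\Psi\rangle|\lesssim h\log^2\lambda\int\prod_n\|v_n(\cdot,\omega)\|_2\,d\omega\lesssim h\,\ell^{(N-2)/2}\log^2\lambda.$$

This is equation 5.2 with $\Gamma=1+(N-2)/\beta$. ∎

**5.3 Smooth Edges.** Fix a nonzero $w\ge0$ in $C_c^\infty((1,2))$, and let $\psi(s)=\int w(\tau)e^{i\tau s}d\tau$. Then $\int_{\mathbb R}\psi=0$, while $\int_0^\infty\psi=i\int w(\tau)\tau^{-1}d\tau\ne0$.

Let $\chi$ be a product of smooth cutoffs with values in $[0,1]$, supported in the interior of $\Omega$. For smooth $\varphi$ with $\nabla\varphi\ne0$ on the support of $\chi$, put

$$\Psi=\chi\,\psi(\lambda\varphi). \tag{5.4}$$

The image of $\chi F_i\,dx$ under $\varphi$ has a smooth density $m_i$. Therefore

$$\langle F,\Psi\rangle=\int\psi(\lambda s)\big(m_0(s)+\mathbf 1_{\{s>0\}}m_1(s)\big)ds=\frac{m_1(0)}{\lambda}\int_0^\infty\psi+O(\lambda^{-2}).$$

Similarly, $\|\Psi\|^2\lesssim1/\lambda$. So equation 5.1 holds whenever $m_1(0)\ne0$. This is the case if $\chi$ is concentrated near a point of the edge where $F_1\ne0$ and is positive there.

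**Proposition 4** *(the dimension limit). A signal as in theorem 3a has no stable rate above $3/4$. For every $\beta>1$, stable rates on $\mathcal E_N^\beta$ are at most $3/4$ if $N=3$, and at most $2/N$ if $N\ge4$.*

**Proof.** Translate the point under consideration to the origin. Locally we may take $\varphi=x_N-f(x')$, exchanging the two sides of the edge if necessary. Use equation 5.4, and absorb the factors of $\chi$ into those of $d$. Put

$$Z(\omega)=\int e^{-i\omega f(x')}\prod_{n<N}d^{(n)}(x_n)\,dx',\qquad\mathcal J=\int_\lambda^{2\lambda}|Z(\omega)|^2d\omega.$$

Then

$$\langle d,\Psi\rangle=\frac1\lambda\int w(\omega/\lambda)Z(\omega)\Big(\int d^{(N)}e^{i\omega x}dx\Big)d\omega.$$

Hence $|\langle d,\Psi\rangle|\lesssim\lambda^{-1}\mathcal J^{1/2}$, and equation 5.2 follows if $\mathcal J\lesssim\lambda^{1-\Gamma}$.

To estimate $\mathcal J$, let $x,y$ range over $\mathbb R^{N-1}$ and let $s,t$ range over $[1/2,2]$. Then

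$$\frac{\mathcal J}{\lambda}\lesssim\iint|Z(\lambda st)|^2ds\,dt=\int e^{-i\lambda S}\prod_{n<N}d^{(n)}(x_n)d^{(n)}(y_n)\,dx\,dy\,ds\,dt,$$

where $S=st(f(x)-f(y))$. Apart from the exponential, the integrand is a product of functions of one variable. We may therefore split the $2N$ variables into any two groups $X,Y$ of size $N$. The integral is bounded by a constant times the norm of the corresponding operator in F1, with an amplitude equal to 1 on the support of the integrand.

*The case $N=3$.* Take $X=(s,x_1,y_2)$ and $Y=(t,x_2,y_1)$. Appendix A.1 shows that if $f_1f_2\ne0$ and $\kappa\ne0$ at the origin, then the points $x=y=0$ are two-sided folds. By continuity, so are all nearby zeros of $\Delta$.

If $\chi$ has small support, F2 gives $\mathcal J\lesssim\lambda^{1-4/3}$. This proves the first assertion. For the class, use $f=(x_1+x_2)(1+x_1)$, which has $f_1=f_2=1$ and $\kappa=-2$ at the origin.

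*The case $N=5$.* Take

$$f=x_1+x_1x_2+x_2x_3+x_3x_4+x_4,$$

with $X=(s,x_1,x_3,y_1,y_4)$ and $Y=(t,x_2,x_4,y_2,y_3)$. Appendix A.2 shows that $\Delta\neq0$ at $x=y=0$. If $\chi$ has small support, F1 gives $\mathcal J\lesssim\lambda^{1-5/2}$.

*The remaining cases.* For $N=2$ and $f=x_1$, Plancherel's theorem gives $\mathcal J\lesssim1=\lambda^{1-N/2}$. Now add to $f$ the product of two new variables. This multiplies $Z$ by a factor

$$\iint a(x)a'(y)e^{-i\omega xy}dx\,dy,\qquad\|a\|,\|a'\|\le1,$$

whose modulus is at most $(2\pi/\omega)^{1/2}$. Starting from $N=2$ or $N=5$, we obtain $\mathcal J\lesssim\lambda^{1-N/2}$ for all $N\ge4$. ∎

**5.4 The Size of the Mode Dictionaries.** An additive edge is easy to approximate with a dictionary tuned to it. We now show that a small dictionary cannot be tuned to many such edges at once.

**Proposition 5** *(the redundancy limit). Let $(\mathcal D_K)$ have stable rate $r$ on $\mathcal E_3^\beta$. If it has at most $K^m$ atoms per mode, then $r\le(2+m)/4$. If its mode dictionaries have a common Bessel bound, then $r\le2/3$.*

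**Proof.** Choose independent uniform parameters $\sigma_1,\sigma_2,\sigma_3,t\in[0,1/4]$ and $v_2,v_3\in[1,2]$. Set $v_1=1$, and let $F$ be the indicator of $\{\varphi>0\}$, where

$$\varphi(x)=\sum_{n=1}^3v_n(x_n+\sigma_nx_n^2)-t.$$

Define $\Psi$ by equation 5.4, with $\chi=\prod_n\chi_0(x_n)$ and $\chi_0=1$ on $[-1/2,1/2]$. On $\Omega$, we have $\partial_n\varphi\ge1/2$. The edge passes through a point $(x_1,0,0)$ with $0\le x_1\le1/4$. So equation 5.1 holds uniformly in the parameters.

*Step 1: The fourteenth moment for one atom.* For a mode atom $a$, put

$$e_{\xi,\zeta}(x)=\chi_0(x)e^{i(\xi x+\zeta x^2)},\qquad\Lambda(a)=\iint_{|\xi|,|\zeta|\le4\lambda}|\langle a,e_{\xi,\zeta}\rangle|^6d\xi\,d\zeta.$$

We claim that

$$\mathbb E|\langle d,\Psi\rangle|^{14}\lesssim\lambda^{-19}\prod_{n=1}^3\Lambda(d^{(n)}). \tag{5.5}$$

Fix the $\sigma_n$, and let $A_n(\omega)=\langle d^{(n)},e_{\omega,\omega\sigma_n}\rangle$ for $\lambda\le\omega\le4\lambda$. The substitution $x\mapsto x+\sigma_nx^2$ and Plancherel's theorem give $\|A_n\|_2\lesssim1$. We have

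$$U:=\lambda\langle d,\Psi\rangle=\int w(\omega/\lambda)e^{-i\omega t}A_1(\omega)A_2(v_2\omega)A_3(v_3\omega)\,d\omega.$$

Apply Plancherel's theorem in $t$, and then integrate over $v_2$ and $v_3$. This gives $\mathbb E_{t,v}|U|^2\lesssim\lambda^{-2}$. Hölder's inequality gives

$$|U|^{12}\lesssim\prod_n\|A_n\|_3^{12}\le\prod_n\|A_n\|_2^6\|A_n\|_6^6\lesssim\prod_n\|A_n\|_6^6.$$

Consequently, $\mathbb E_{t,v}|U|^{14}\lesssim\lambda^{-2}\prod_n\|A_n\|_6^6$.

The map $(\omega,\sigma)\mapsto(\omega,\omega\sigma)$ has Jacobian $\omega\ge\lambda$, so $\mathbb E_{\sigma_n}\|A_n\|_6^6\lesssim\lambda^{-1}\Lambda(d^{(n)})$. The $\sigma_n$ are independent, and equation 5.5 follows.

*Step 2: Summation over the dictionary.* By proposition 4, $r\le3/4<6/7$. Lemma 2 therefore applies with $q=14$, and with the same $K\asymp\lambda^{1/r}$ for all parameter values.

Let $\Lambda_*$ bound the sum of $\Lambda(a)$ over each mode dictionary of $\mathcal D_K$. Taking expectations, we obtain

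$$\lambda^{-7}K^{-6}\lesssim\mathbb E\sum_{d\in\mathcal D_K}|\langle d,\Psi\rangle|^{14}\lesssim\lambda^{-19}\Lambda_*^3.$$

That is,

$$K^2\Lambda_*\gtrsim\lambda^4. \tag{5.6}$$

By F3, $\Lambda(a)\lesssim\|a\|^6\le1$. With at most $K^m$ atoms per mode, we may take $\Lambda_*\lesssim K^m$. Equation 5.6 then gives $4r\le2+m$.

*Step 3: Bessel systems.* Let $\Pi$ be the orthogonal projection onto the span of $e^{i\pi kx}$, $|k|\le10\lambda$. For $|\xi|,|\zeta|\le4\lambda$ and $|k|>10\lambda$, one integration by parts bounds the $k$th Fourier coefficient of $e_{\xi,\zeta}$ by $O(1/|k|)$. Hence $\|(1-\Pi)e_{\xi,\zeta}\|^2\lesssim1/\lambda$.

Split $\langle a,e_{\xi,\zeta}\rangle=\langle\Pi a,e_{\xi,\zeta}\rangle+\langle a,(1-\Pi)e_{\xi,\zeta}\rangle$. Apply F3 to the first term and the Bessel inequality to the second. This gives

$$\sum_a\Lambda(a)\lesssim\sum_a\|\Pi a\|^6+\lambda^2\lambda^{-3}\lesssim\lambda.$$

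The last step uses $\|\Pi a\|\le1$ and $\sum_a\|\Pi a\|^2\lesssim\operatorname{rank}\Pi$. Equation 5.6 now yields $K^2\gtrsim\lambda^3$, so $r\le2/3$. ∎

## 6 Optimal Rates and Algorithm Guarantees

**Proof of Theorem 1.** A $K$-term approximation uses at most $\min\{K,K^m\}$ atoms per mode. Proposition 1 therefore gives $r^*\le\min\{1,m\}$, which is the required bound for $N=2$. Propositions 3, 4, and 5 give the remaining bounds in equation 3.1.

Conversely, let $r$ be smaller than the right side of equation 3.1. If $N\ne3$ or $r<2/3$, take $b=\min\{\beta,2\}$. Then $r\gamma<1$ and $r\gamma'=r<m$, so proposition 2 applies.

If $N=3$ and $r\ge2/3$, put $b_0=r/(1-r)$. Then $2\le b_0<\min\{\beta,3\}$. At $b=b_0$, we have $r\gamma=1$ and $r\gamma'=4r-2<m$. Proposition 2 therefore applies with $b$ slightly larger than $b_0$.

Kronecker-OMP performs the iterations of OMP on a Kronecker dictionary. Discarding zero atoms and normalizing the others does not increase the coefficients. Since $r<1$, equation 2.2 gives $\|c\|_1^2\lesssim K^{1-r}$. The error bound follows from F5. ∎

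**Proof of Theorem 2.** The upper bound on the rate follows from propositions 1, 3, 4, and 5.

For the converse, take all atoms from equation 4.1 with $\zeta=0$. Those with a fixed length $|J|=2^{-j}$ form a tight frame with bound $2\pi$. Multiply them by $(1+j)^{-1}$. Their union over $j\ge0$ is then a tight frame.

The construction with $b=\min\{\beta,2\}$ uses only these atoms, and all its boxes are cubes. The weights multiply the level-$j$ coefficients by $(1+j)^N$, which leaves equation 4.6 summable. ∎

**Proof of Theorem 3.** Part a follows from propositions 2 and 4.

For part b, put $h=2^{-j}$ and $F^{(j)}=F_0+F_1H(\varphi/h)$. Repeat section 4.2 on the eight unit cubes of $\Omega$, with $\Phi=\varphi$ and $L_B\asymp1/h$, and without rounding. The exponentials $e^{ik\varphi/(L_Bh)}$ are separable. Place the real and imaginary parts of the factors of each resulting term in the mode dictionaries, under their own indices. Equations 4.4 and 4.6 and the count of terms hold with $\gamma=1$, which gives every $r<1$. ∎

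## 7 Conclusion

We have found the optimal stable rate of Kronecker dictionaries for signals with edges, for every dimension, edge smoothness, and dictionary size. Outside dimension three, a fixed multiscale Fourier frame already has the best exponent. In dimension three, redundancy can be exchanged for sparsity according to the law $K^2M=I^4$, until the smoothness of the edge or its web curvature stops the gain. A fixed chirplet dictionary with $K$ atoms per mode has the same worst-case stable exponent as a dictionary learned for each signal.

Two matters remain open. We have not decided whether the suprema are attained. Also, the limits other than proposition 1 use the coefficient condition in equation 2.2. Removing it for the polynomial surface in proposition 4 with $N=3$ would show that its voxelizations, which are explicit $I\times I\times I$ binary arrays, have tensor rank at least $I^{1+c}$ for some $c>0$ and infinitely many $I$. Explicit bounds of this kind are a long-standing problem in algebraic complexity.

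## Appendix: The Mixed Hessians

**A.1 Three Dimensions.** Let a tilde denote evaluation at $y$ instead of $x$. For $S=st(f-\tilde f)$, $X=(s,x_1,y_2)$, and $Y=(t,x_2,y_1)$,

$$\partial_X\partial_YS=\begin{pmatrix}f-\tilde f&tf_2&-t\tilde f_1\\ sf_1&stf_{12}&0\\-s\tilde f_2&0&-st\tilde f_{12}\end{pmatrix}.$$

Put $g=f_{12}/(f_1f_2)$, with subscripts denoting partial derivatives. Then

$$\kappa=\partial_1(gf_2)-\partial_2(gf_1)=g_1f_2-g_2f_1,$$

and

$$\Delta=s^2t^2f_1f_2\tilde f_1\tilde f_2\,\big[\tilde g-g-(f-\tilde f)g\tilde g\big].$$

At $x=y$, the bracket vanishes. The upper left $2\times2$ minor is $-stf_1f_2\ne0$, so the rank is 2.

The first two columns show that a left null vector can be scaled to have $(x_1,y_2)$ components $(f_2,f_1)$. The first two rows show that a right null vector can be scaled to have $(x_2,y_1)$ components $(f_1,f_2)$. The derivative of $f-\tilde f$ along each vector is zero. The derivatives of the bracket are therefore $f_1g_2-f_2g_1=-\kappa$ and $f_2g_1-f_1g_2=\kappa$, respectively. Both fold conditions hold when $\kappa\ne0$.

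**A.2 Five Dimensions.** For the polynomial and the grouping in proposition 4, at $x=y=0$,

$$\partial_X\partial_YS=\begin{pmatrix}0&0&t&0&0\\ s&st&0&0&0\\0&st&st&0&0\\-s&0&0&-st&0\\-s&0&0&0&-st\end{pmatrix}.$$

This matrix is block triangular, and its determinant is $s^4t^4\ne0$.
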